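# THE TRANSPOSE-FREE EVALUATION COMPLEXITY OF AFFINE CONSTRAINED COMPACT FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a stable fixed point problem $u=\mathcal P(b+Ku)$ in $L^2$ can be solved with $n$ products with the compact operator $K$, when $\mathcal P$ imposes pointwise bounds. Algorithms are deterministic, have no access to the adjoint, and are charged only for the products. If the singular values of $K$ are at most $\sigma_i$, the logarithm of the optimal worst case error has exact order $-n\min_r\{n/r+\log(1/\sigma_r)\}$. No strict complementarity or other condition on the active set is needed. For algebraic decay of $\sigma_i$ this is the unconstrained GMRES rate, including the leading constant of the logarithm. For exponential decay the bounds make the problem strictly harder. For general convex constraints and square summable $\sigma_i$, the optimal error is $n^{-(1/2+o(1))n}$, even in rank one.

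**Key words.** compact fixed point problem, bound constraints, constraint identification, superlinear convergence, GMRES, information-based complexity

**AMS subject classifications.** 47J20, 49M15, 65J15, 65K15, 65Y20

## 1. Introduction

This paper is about the cost of solving

$$u=\mathcal P(\mathcal K(u))\tag{1.1}$$

in the real space $X=L^2(\Omega)$, where $\Omega$ is a bounded open subset of a Euclidean space and $\mathcal K$ is completely continuous. The map $\mathcal P$ is the projection onto a nonempty set

$$U=\{u\in X\mid u_{min}\le u\le u_{max}\ \text{a.e.}\}.\tag{1.2}$$

The bounds are measurable and may be infinite. Except in Theorem 3.7 we take $\mathcal K(u)=b+Ku$ with $K$ linear and compact.

Kelley and Sachs [9] studied (1.1) as a common form of constrained integral equations and boundary control problems. There an evaluation of $\mathcal K$ requires the solution of partial differential equations, while $\mathcal P$ is almost free. Their algorithms combine the projected Newton method [1] with GMRES and difference quotients. They never apply the adjoint of $\mathcal K'$, and they are compared by counting fine mesh evaluations. The convergence order in [9] rests on a growth condition at the boundary of the active set, which controls how quickly that set is identified.

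This suggests a question. *How many evaluations does the identification of the active set cost, if nothing is assumed about that set?*

Without constraints the cost of (1.1) is known. If the singular values satisfy $s_i(K)\le\sigma_i$ and $\|(I-K)^{-1}\|\le M$, then by Moret's theorem [13], [2] the GMRES residuals satisfy

$$\|r_n\|\le M^n\sigma_1\cdots\sigma_n\|r_0\|.\tag{1.3}$$

Lower bounds for linear systems go back to Nemirovsky [14], and transpose-free methods have recently been studied in [3], [5], and [7]. With constraints, semismooth Newton methods [8], [16] converge superlinearly without a growth condition. Their analysis counts linear solves, however, and obtains an order of convergence only from a condition of that type. The hybrid quasi-Newton method of [11] converges superlinearly with one evaluation per step. We know of no analog of (1.3) for any of these methods, and of no lower bound that detects the constraints.

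To state our answer, put $\mathcal F(u)=u-\mathcal P(\mathcal K(u))$. We consider all problems for which $s_i(K)\le\sigma_i$ and $\mathcal F$ has a local inverse with Lipschitz constant $M\ge2$ (Assumptions 2.1 and 2.2). An algorithm is given $b$, $U$, $\{\sigma_i\}$, $M$, and $n$. It chooses $q_1,\dots,q_n$ adaptively and deterministically, receives the exact products $Kq_k$, and returns an approximation $x$ to the solution $u^*$. Let

$$E_n=\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \|x-u^*\|/\|\mathcal F(0)\|.$$

Define $E_n^{free}$ in the same way for $U=X$, and $E_n^{conv}$ for arbitrary nonempty closed convex $U$. We prove that, as $n\to\infty$,

$$\log(1/E_n)\asymp n\lambda(n),\qquad \lambda(n)=\min_{r\ge1}\Big(\frac nr+\log\frac1{\sigma_r}\Big).\tag{1.4}$$

Here $\asymp$ means equality up to factors that depend only on $M$ and $\{\sigma_i\}$, and $\sim$ will mean that the ratio tends to one. By [6], $\lambda(n)$ has the order of $\log(1/e_n)$, where $e_n$ is the $n$th entropy number of the ellipsoid with semiaxes $\sigma_i$. In this sense the bounds replace the singular values in (1.3) by entropy numbers. Table 1.1 lists the consequences.

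**TABLE 1.1.** *Optimal accuracy after $n$ products.*

| $\sigma_i$ | $\log(1/E_n^{free})$ | $\log(1/E_n)$ | $\log(1/E_n^{conv})$ |
|---|---|---|---|
| $i^{-\beta}$, $\beta>0$ | $\sim\beta n\log n$ | $\sim\beta n\log n$ | $\sim\frac12n\log n$ if $\beta>\frac12$ |
| $\exp(-i^\alpha)$, $\alpha>0$ | $\asymp n^{1+\alpha}$ | $\asymp n^{1+\alpha/(1+\alpha)}$ | $\sim\frac12n\log n$ |
| finitely many nonzero | $\infty$ for large $n$ | $\asymp n^2$ | $\sim\frac12n\log n$ |

Thus for algebraic decay identification is asymptotically free, however degenerate the problem is. The last column shows that this is a property of pointwise bounds and does not follow from convexity.

Our algorithm evaluates $K$ at the *most degenerate* plausible solution, with degeneracy measured by a determinant. Either the problem behaves linearly at that point, or the set of undecided constraints soon loses a fixed fraction of its determinant. Guessing so that every mistake reduces a potential is the principle of Littlestone's learning algorithms [10] and of Megiddo's prune and search method [12]. Determinants are also used to prove superlinear convergence in [13] and [15].

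The results have two limitations. First, only products with $K$ are counted. The algorithm solves nonconvex auxiliary problems, and we make no claim about their arithmetic cost. Second, the operators in the lower bounds are not self-adjoint and depend on $n$. For self-adjoint $K$ we assert only the upper bounds on the error.

We state the assumptions and prove an identification estimate in § 2. The algorithm is analyzed in § 3, which also contains an extension to nonlinear $\mathcal K$. The lower bounds are in § 4.

## 2. The Basic Estimates

The letter $V$ denotes a finite dimensional subspace of $X$, and $\Pi_V$ is the orthogonal projection onto it. We write $V+q$ for the span of $V$ and $q$. We call $V$ *known* if $K$ has been applied to a basis of $V$. On a known space $\mathcal K$ and $\mathcal F$ can be evaluated without further products.

### 2.1. Compactness and Stability Assumptions

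Fix $M\ge2$ and a nonincreasing sequence $\sigma_i\to0$ with $\sigma_1>0$. Let $\delta_0=\|\mathcal F(0)\|$, which we may suppose positive.

**ASSUMPTION 2.1.** *$s_i(K)\le\sigma_i$ for all $i$.*

**ASSUMPTION 2.2.** *For all $u,w$ in $\mathcal N=\{u\mid\|u\|\le4M\delta_0\}$,*

$$\|u-w\|\le M\|\mathcal F(u)-\mathcal F(w)\|.$$

Assumption 2.2 is a two point form, in $L^2$, of the estimate in [9, Theorem 2.11]. For $U=X$ it says that $\|(I-K)^{-1}\|\le M$.

It also holds if $\langle Kz,z\rangle\le c\|z\|^2$ for all $z$ and some $c\in[0,1)$. To see this let $z=u-w$ and $r=\mathcal F(u)-\mathcal F(w)$. Firm nonexpansiveness of $\mathcal P$ gives $\|z-r\|^2\le\langle Kz,z-r\rangle$, so we may take $M=(2+\sigma_1)/(1-c)$. This covers linear quadratic control problems, where $K=-S^*S/\alpha$ with $S$ compact, for every $\alpha>0$.

Set

$$L=1+\sigma_1,\qquad \kappa=1/(4ML).$$

Then $L$ is a Lipschitz constant for $\mathcal F$. Our first lemma provides a linearly convergent safeguard. It holds for any closed convex $U$.

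**LEMMA 2.1.** *Let Assumptions 2.1 and 2.2 hold. There is $N_0$, depending only on $M$ and $\{\sigma_i\}$, with the following property. Let $V$ be known, $x\in V\cap\mathcal N$, and $0<\delta=\|\mathcal F(x)\|\le\delta_0$. Then with at most $N_0$ products one can enlarge $V$ to a known space that contains some $u\in\mathcal N$ with $\|\mathcal F(u)\|\le\kappa\delta$.*

*Proof.* By Assumption 2.2, $\|x\|\le2M\delta_0$. Hence the closed ball $B$ of radius $2M\delta$ about $x$ lies in $\mathcal N$. As long as some $u\in V\cap B$ satisfies $\operatorname{dist}(\mathcal P\mathcal K(u),V)>\kappa\delta$, adjoin $\mathcal P\mathcal K(u)$ to $V$.

Any two points $u,w$ selected in this way satisfy $\|K(u-w)\|>\kappa\delta$. The image of the unit ball under $K$ is isometric to a subset of the compact ellipsoid with semiaxes $\sigma_i$. So the process stops after at most $N_0$ steps, where $N_0$ is the largest size of a $\kappa/(2M)$-separated subset of that ellipsoid.

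For the final $V$ let $\Phi=\Pi_V\mathcal F$. Then $\|\mathcal F-\Phi\|\le\kappa\delta$ on $V\cap B$, and in particular $V\ne\{0\}$. If $z\in V$, $\|z\|=2M\delta$, and $0\le\theta\le1/2$, Assumption 2.2 gives

$$\|\Phi(x+(1-\theta)z)-\Phi(x-\theta z)\|\ge2\delta-2\kappa\delta>\delta\ge\|\Phi(x)\|.$$

Therefore $z\mapsto\Phi(x+z)$ is homotopic, without zeros on this sphere, first to $\Phi(x+z)-\Phi(x)$ and then to the odd map $\Phi(x+z/2)-\Phi(x-z/2)$. An odd map has odd degree by Borsuk's theorem [4]. Hence $\Phi$ has a zero $u\in V\cap B$, and $\|\mathcal F(u)\|\le\kappa\delta$. □

Repeated use of the lemma, starting from $x=0$, gives a sequence in $\mathcal N$ whose residuals tend to zero. It is a Cauchy sequence by Assumption 2.2. So (1.1) has a unique solution $u^*\in\mathcal N$, and $\|u^*\|\le M\delta_0$.

Let $x(V)$ minimize $\|\mathcal F\|$ over $V\cap\mathcal N$, let $\delta(V)$ be the minimum, and let $d(V)=\operatorname{dist}(u^*,V)$. Since $\Pi_Vu^*\in\mathcal N$,

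$$d(V)\le\|x(V)-u^*\|\le M\delta(V)\le ML\,d(V).\tag{2.1}$$

### 2.2. Sets on Which a Bound Is Nearly Attained

We treat the two bounds on separate copies of $\Omega$. Let $\hat\Omega=\Omega\times\{0,1\}$, with half of Lebesgue measure on each copy. An element of $X$ is regarded as a function on $\hat\Omega$, with the same norm. For measurable $D\subset\hat\Omega$ let $\|\cdot\|_D$ be the norm of $L^2(D)$. Define the gap of $v\in X$ by

$$G(v)(t,0)=v(t)-u_{min}(t),\qquad G(v)(t,1)=v(t)-u_{max}(t).$$

The value $\|G(v)\|_D=\infty$ is allowed. Put $v^*=\mathcal K(u^*)$, and let $\chi$ be the characteristic function of the inactive set $\{u_{min}<v^*<u_{max}\}$.

**LEMMA 2.2.** *Let $v\in X$ and $S=\{G(v)G(v^*)\le0\}\subset\hat\Omega$. Then $\|G(v^*)\|_S\le\|v-v^*\|$ and*

$$\|\mathcal P(v)-u^*-\chi(v-v^*)\|\le\sqrt2\,\|v-v^*\|_S.$$

*Proof.* On $S$ we have $|G(v^*)|\le|v-v^*|$. If neither copy of $t$ is in $S$, then $v(t)$ and $v^*(t)$ lie strictly on the same side of each bound, so $\mathcal P(v)-u^*-\chi(v-v^*)$ vanishes at $t$. Elsewhere its modulus is at most $|v-v^*|$, because the difference quotients of a truncation lie in $[0,1]$. □

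We measure a set by how much of $K$ is visible on it. Fix $\epsilon>0$ and define the quadratic forms

$$Q_D(z)=\|z\|^2+\epsilon^{-2}\|Kz\|_D^2,\qquad Q=Q_{\hat\Omega}.$$

Let $\Lambda(V,D)$ be the logarithm of the determinant of $Q_D$ in an orthonormal basis of $V$, with $\Lambda(\{0\},D)=0$. Put

$$\Lambda(V)=\Lambda(V,\hat\Omega),\qquad g(V,D)=\Lambda(V)-\Lambda(V,D)\ge0.$$

By the minimax principle, if $\dim V\le n$ then

$$\Lambda(V)\le H_n(\epsilon):=\sum_{i=1}^n\log(1+\sigma_i^2/\epsilon^2).\tag{2.2}$$

**LEMMA 2.3.**

(a) *$\Lambda(V)$ and $g(V,D)$ are nondecreasing in $V$.*

(b) *If $V\subset V'$ and $z\in V'$ is orthogonal to $V$, then $\min_{u\in V}Q(z-u)\le e^{\Lambda(V')-\Lambda(V)}\|z\|^2$.*

(c) *If $D'\subset D$ and $z\in V$, then $Q_D(z)\le e^{g(V,D')-g(V,D)}Q_{D'}(z)$.*

*Proof.* For a unit vector $q\perp V$, the Schur complement formula reads

$$\Lambda(V+q,D)-\Lambda(V,D)=\log\min_{u\in V}Q_D(q-u).$$

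The right side is nonnegative and is largest for $D=\hat\Omega$. This gives (a), and the choice $q=z/\|z\|$ then gives (b).

In (c), the eigenvalues of $Q_D$ relative to $Q_{D'}$ on $V$ are all at least one. The largest is therefore at most their product, which is $e^{g(V,D')-g(V,D)}$. □

For integers $\ell\ge-1$ define

$$\tau_\ell(V,v)=\inf\{\|G(v)\|_D\mid g(V,D)\le\ell/4\}.$$

In particular $\tau_{-1}=\infty$. A small value of $\tau_\ell$ means that $v$ nearly attains the bounds on a set that carries at least the fraction $e^{-\ell/4}$ of the determinant. If $V$ is known, then $\tau_\ell(V,v)$ is determined without further products.

**COROLLARY 2.4.** *$\tau_\ell(V,v)$ is nondecreasing in $V$, vanishes for $\ell\ge4\Lambda(V)$, and satisfies $\tau_\ell(V,v)\le\tau_\ell(V,w)+\|v-w\|$.*

*Proof.* Use Lemma 2.3(a), the choice $D=\emptyset$, and the triangle inequality, respectively. □

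### 2.3. The Identification Estimate

The next result takes the place of a growth condition. It says that two points that are both as degenerate as possible must nearly agree wherever the constraints are in doubt.

**THEOREM 2.5.** *Let $u_1,u_2\in V$, $v_i=\mathcal K(u_i)$, $z=u_1-u_2$, and $\ell\ge0$. Suppose that $a>0$ and a measurable set $S\subset\hat\Omega$ satisfy*

$$\tau_\ell(V,v_1)<a,\qquad\tau_\ell(V,v_2)<a,\qquad\epsilon\|z\|\le a,$$

*and*

$$\|G(v_2)\|_S+\|Kz\|+2a<\tau_{\ell-1}(V,v_2).\tag{2.3}$$

*Then $\|v_1-v_2\|_S\le4a$.*

*Proof.* Choose $D_i$ with $g(V,D_i)\le\ell/4$ and $\|G(v_i)\|_{D_i}<a$. Let $D=D_1\cup D_2\cup S$. The left side of (2.3) is an upper bound for $\|G(v_2)\|_D$, so $g(V,D)>(\ell-1)/4$. By Lemma 2.3(c),

$$Q_{D_i}(z)\ge e^{-1/4}Q_D(z)\ge\tfrac34Q_D(z).$$

Adding these two inequalities gives

$$\tfrac32Q_D(z)\le Q_{D_1}(z)+Q_{D_2}(z)\le Q_D(z)+Q_{D_1\cap D_2}(z).$$

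On $D_1\cap D_2$ we have $Kz=G(v_1)-G(v_2)$, so $\|Kz\|_{D_1\cap D_2}\le2a$. Therefore

$$\|Kz\|_S^2\le\epsilon^2Q_D(z)\le2\epsilon^2Q_{D_1\cap D_2}(z)\le2(a^2+4a^2)<16a^2.\qquad\square$$

## 3. The Algorithm

The algorithm aims at a reduction factor $\rho\in(0,\kappa]$ per product. We use the definitions of § 2 with

$$\epsilon=\rho/(24ML)^2.\tag{3.1}$$

Note that $8M\epsilon\le1$.

Start with $V_0=\{0\}$. Write $x_j=x(V_j)$, $\delta_j=\delta(V_j)$, and $d_j=d(V_j)$. If $\delta_j=0$ we stop. Otherwise round $j$ consists of three steps.

1. Let $\ell_j$ be the least $\ell\ge0$ with $\tau_\ell(V_j,\mathcal K(x_j))\le17ML\delta_j$.

2. Let $\hat u_j$ minimize $\tau_{\ell_j}(V_j,\mathcal K(u))$ over the compact set
$$C_j=\{u\in V_j\mid\|u-x_j\|\le4M\delta_j,\ \operatorname{dist}(\mathcal P\mathcal K(u),V_j)\ge\delta_j/(2L)\}.$$
Apply $K$ to $p_j=\mathcal P\mathcal K(\hat u_j)$ and put $V_j^+=V_j+p_j$. If $C_j$ is empty, put $V_j^+=V_j$.

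3. Let $\delta_j^+=\delta(V_j^+)$. If $\delta_j^+\le\rho\delta_j$, the round *succeeds* and $V_{j+1}=V_j^+$. Otherwise it *fails*, and $V_{j+1}$ is obtained from $V_j^+$ and $x(V_j^+)$ by Lemma 2.1.

A success costs one product and a failure costs at most $N_0+1$. In either case, by (2.1),

$$\delta_{j+1}\le\kappa\delta_j,\qquad d_{j+1}\le d_j/4.\tag{3.2}$$

We stop when an $(n+1)$st product is requested. If the completed rounds are $0,\dots,J-1$, we return $x_J$.

The next four lemmas bound the number of failures. In them Assumptions 2.1 and 2.2 are in force, only completed rounds are counted, and

$$\bar H=H_{n+1}(\epsilon),\qquad\tau_j^*=\tau_{\ell_j}(V_j,v^*),\qquad a_j=\tau_j^*+8M\epsilon\delta_j.$$

Call round $j$ *regular* if there is $w_j\in V_j$ with

$$\|w_j-u^*\|\le3d_j,\qquad\|\mathcal K(w_j)-v^*\|\le3\epsilon d_j.\tag{3.3}$$

**LEMMA 3.1.** *At most $\bar H$ rounds are not regular.*

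*Proof.* For this proof put $V_{J+1}=V_J+u^*$ and $\Lambda_k=\Lambda(V_k)$. Then $0=\Lambda_0\le\dots\le\Lambda_{J+1}\le\bar H$. Suppose that

$$\Lambda_{k+1}-\Lambda_j\le k+1-j\qquad\text{for }j\le k\le J.\tag{3.4}$$

We have $u^*-\Pi_{V_j}u^*=\sum_{k=j}^Jz_k$, where $z_k=(\Pi_{V_{k+1}}-\Pi_{V_k})u^*$. By (3.2), $\|z_k\|\le d_k\le4^{j-k}d_j$. Apply Lemma 2.3(b) to each $z_k$, with $V=V_j$ and $V'=V_{k+1}$. This gives

$$\min_{w\in V_j}Q(u^*-w)^{1/2}\le d_j\sum_{i\ge0}4^{-i}e^{(i+1)/2}\le3d_j,$$

so round $j$ is regular.

Now take the first $j$ for which (3.4) is false, together with an index $k$ that violates it, and repeat this selection among the indices beyond $k$. We obtain disjoint intervals $[j,k]$ that cover all indices for which (3.4) is false. Each contains fewer than $\Lambda_{k+1}-\Lambda_j$ integers, and these numbers sum to at most $\bar H$. □

In a regular round the error at the chosen point obeys a linear relation, up to a remainder of size $a_j$. It is essential that the operator $\chi K$ in this relation does not depend on $j$.

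**LEMMA 3.2.** *If round $j$ is regular and $\tau_j^*<\delta_j$, then $C_j\ne\emptyset$ and*

$$p_j-u^*=\chi K(\hat u_j-u^*)+r_j,\qquad\|r_j\|\le8a_j,\qquad\epsilon\|\hat u_j-u^*\|\le a_j.$$

*Proof.* By (2.1) and (3.3), $\|w_j-x_j\|\le4M\delta_j$ and

$$\operatorname{dist}(\mathcal P\mathcal K(w_j),V_j)\ge(1-3\epsilon)d_j\ge\delta_j/(2L).$$

So $w_j\in C_j$. Also $\|\hat u_j-u^*\|\le5M\delta_j$, which gives the last assertion.

We apply Theorem 2.5 with $u_1=\hat u_j$, $u_2=w_j$, $\ell=\ell_j$, $a=a_j$, and $S=\{G(v_1)G(v^*)\le0\}$. The choice of $\hat u_j$ and Corollary 2.4 give

$$\tau_\ell(V_j,v_1)\le\tau_\ell(V_j,v_2)\le\tau_j^*+3M\epsilon\delta_j<a_j.$$

Moreover $\|z\|\le8M\delta_j$, so $\epsilon\|z\|\le a_j$.

It remains to check (2.3). We have $a_j\le2\delta_j$, and by Lemma 2.2

$$\|G(v_2)\|_S\le\|v_1-v^*\|+\|v_2-v^*\|\le(5M\sigma_1+1)\delta_j.$$

So the left side of (2.3) is at most $(13M\sigma_1+5)\delta_j$. By the minimality of $\ell_j$, the right side exceeds

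$$17ML\delta_j-\|K(w_j-x_j)\|\ge(13M\sigma_1+17M)\delta_j.$$

Hence $\|v_1-v_2\|_S\le4a_j$, and so $\|v_1-v^*\|_S\le5a_j$. Lemma 2.2 now gives $\|r_j\|\le5\sqrt2\,a_j\le8a_j$. □

**LEMMA 3.3.** *At most $\bar H$ of the rounds in Lemma 3.2 satisfy $\delta_j^+>36ML^2a_j$.*

*Proof.* Suppose there are $N$ such rounds, and let $j$ be one of them. Computing the area spanned by $p_j$ and $u^*$ modulo $V_j$ in two ways gives

$$d_j\operatorname{dist}(p_j,V_j+u^*)=\operatorname{dist}(p_j,V_j)\,d(V_j^+).$$

By (2.1) and the definition of $C_j$,

$$\operatorname{dist}(p_j-u^*,V_j+u^*)\ge\frac{\delta_j^+}{2ML^2}>18a_j.$$

All earlier errors $p_i-u^*$ belong to $V_j+u^*$. So the $N$ errors span a parallelepiped of volume at least $\prod18a_j$.

Define $T:X\times X\to X$ by $T(y,r)=\epsilon^{-1}\chi Ky+r$. By Lemma 3.2, $p_j-u^*=T\xi_j$ with $\|\xi_j\|\le9a_j$. Let $\{f_i\}$ be an orthonormal basis of the span of the $N$ errors. By the Cauchy–Schwarz and Hadamard inequalities for determinants, the same volume satisfies

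$$|\det\langle\xi_j,T^*f_i\rangle|\le\big(\det\langle TT^*f_i,f_k\rangle\big)^{1/2}\prod9a_j\le e^{\bar H/2}\prod9a_j.$$

The last step uses $TT^*=I+\epsilon^{-2}(\chi K)(\chi K)^*$, $s_i(\chi K)\le\sigma_i$, and $N\le n$. Hence $2^N\le e^{\bar H/2}$, and $N\le\bar H$. □

**LEMMA 3.4.** *At most $28\bar H+14$ rounds satisfy $\delta_{j+1}\le72ML^2\tau_j^*$.*

*Proof.* Let $j$ be such a round, and let $k\ge j+7$ be any later round. By (3.2),

$$0<18ML\delta_k\le1296M^2L^3\kappa^6\tau_j^*<\tau_j^*.$$

Corollary 2.4 and (2.1) then give

$$\tau_{\ell_j}(V_k,\mathcal K(x_k))\ge\tau_{\ell_j}(V_k,v^*)-ML\delta_k\ge\tau_j^*-ML\delta_k>17ML\delta_k.$$

So $\ell_k\ne\ell_j$. Each value of $\ell_j$ therefore occurs in at most seven of the rounds being counted. Since $0\le\ell_j\le4\bar H+1$, there are at most $4\bar H+2$ values. □

We now combine these counts.

**THEOREM 3.5.** *Let $U$ be given by (1.2) and let Assumptions 2.1 and 2.2 hold. There is $C\ge1$, depending only on $M$ and $\{\sigma_i\}$, such that for all $n\ge1$ and $\rho\in(0,\kappa]$ the output $x$ of the algorithm satisfies*

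$$M^{-1}\|x-u^*\|\le\|\mathcal F(x)\|\le\rho^{\,n-C(1+H_n(\rho))}\,\delta_0.$$

*Proof.* We may suppose $\delta_J>0$. Consider a failed round that is regular and is not counted in Lemma 3.3. If $\tau_j^*\ge\delta_j$, it is counted in Lemma 3.4. If $\tau_j^*<\delta_j$, then by (3.1)

$$\delta_j^+\le36ML^2a_j=36ML^2\tau_j^*+\rho\delta_j/2\le36ML^2\tau_j^*+\delta_j^+/2.$$

Since $\delta_{j+1}\le\delta_j^+$, it is again counted in Lemma 3.4. So there are at most $30\bar H+14$ failures.

Allowing for the unfinished round, there are at least $n-(N_0+1)(30\bar H+15)$ successes. Each reduces the residual by the factor $\rho$, and no round increases it. Finally, $\log(1+cy)\le c\log(1+y)$ for $c\ge1$ and $y\ge0$, so

$$\bar H\le2H_n(\epsilon)\le2(24ML)^4H_n(\rho).$$

The assertion follows with $C=60(24ML)^4(N_0+1)$. □

The function $\lambda$ in (1.4) is defined for all positive real arguments, and it tends to infinity because $\sigma_r\to0$.

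**COROLLARY 3.6.** *Under the assumptions of Theorem 3.5, let $\eta\in(0,1)$ and $c=\eta^2/(12C)$. For all large $n$, the choice $\rho=e^{-(1-\eta)\lambda(cn)}$ gives*

$$\|\mathcal F(x)\|\le\exp\big(-(1-\eta)^2n\lambda(cn)\big)\,\delta_0.$$

*The threshold for $n$ depends only on $\eta$, $M$, and $\{\sigma_i\}$.*

*Proof.* Write $\lambda=\lambda(cn)$, so that $\sigma_i\le e^{-\lambda+cn/i}$. If $i\ge2cn/(\eta\lambda)$, then $\sigma_i^2/\rho^2\le e^{-\eta\lambda}$. For large $n$ we have $\rho\le\kappa$, and each of the other terms of $H_n(\rho)$ is at most $3\lambda$. Hence

$$C(1+H_n(\rho))\le C\big(1+6cn/\eta+ne^{-\eta\lambda}\big)=\eta n/2+o(n).$$

This is eventually at most $\eta n$, and Theorem 3.5 gives the result. □

For nonlinear problems the algorithm can serve as the inner iteration of an inexact Newton method. We state the result for algebraic decay.

**THEOREM 3.7.** *Let $U$ be given by (1.2). Let $\mathcal K:X\to X$ be Lipschitz continuously Fréchet differentiable near a solution $u^*$ of (1.1), and let $s_i(\mathcal K'(u))\le c_0i^{-\beta}$ there, with $\beta>0$. Put $v^*=\mathcal K(u^*)$. Suppose that there is $M_0\ge1$ with*

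$$\|z\|\le M_0\|z-\theta\,\mathcal K'(u^*)z\|\qquad(z\in X)\tag{3.5}$$

*for every measurable $\theta:\Omega\to[0,1]$ that equals $1$ where $u_{min}<v^*<u_{max}$ and $0$ where $v^*\notin[u_{min},u_{max}]$. Then, from any $u_0$ sufficiently near $u^*$, a point with $\|\mathcal F(u)\|\le\delta$ can be computed with at most*

$$(1+o(1))\,\frac{\log(1/\delta)}{\beta\log\log(1/\delta)}\qquad(\delta\to0)$$

*evaluations of $\mathcal K$ and of products $\mathcal K'(u)q$.*

If $v^*$ meets the bounds only on a null set, (3.5) reduces to nonsingularity on $L^2$ of $I-\chi\mathcal K'(u^*)\chi$, the operator in [9, Assumption 2.3].

*Proof.* At an iterate $u_k$ consider

$$\mathcal F_k(z)=u_k+z-\mathcal P(\mathcal K(u_k)+\mathcal K'(u_k)z).$$

This is the residual of an affine problem whose bounds are shifted by $u_k$. Put $R_k=\|\mathcal F_k(0)\|=\|\mathcal F(u_k)\|$.

We first verify Assumption 2.2 with $M=2M_0$ when $u_k$ is near $u^*$. Let $\|z\|,\|z'\|\le4MR_k$, and let $v,v'$ be the corresponding arguments of $\mathcal P$. Then

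$$\mathcal F_k(z)-\mathcal F_k(z')=(I-\theta\mathcal K'(u_k))(z-z'),$$

where $\theta\in[0,1]$ is a pointwise difference quotient of $\mathcal P$. It can be taken to have the values required in (3.5) outside

$$Z=\{0<\operatorname{dist}(v^*,\{u_{min},u_{max}\})\le|v-v^*|+|v'-v^*|\}.$$

As $u_k\to u^*$, both $v$ and $v'$ tend to $v^*$ in $X$, uniformly in $z$ and $z'$. So the measure of $Z$ tends to zero uniformly, and by compactness so does $\|\chi_Z\mathcal K'(u^*)\|$. Since also $\mathcal K'(u_k)\to\mathcal K'(u^*)$, the claim follows from (3.5).

Let $\gamma$ be a Lipschitz constant for $\mathcal K'$ and put $C_1=1+2\gamma M^2$. While $R_k>\delta$, use the algorithm to find $z$ with

$$\|\mathcal F_k(z)\|\le\eta_kR_k,\qquad\eta_k=\max\{R_k,\ \delta/(C_1R_k)\},$$

and put $u_{k+1}=u_k+z$. Then $\|z\|\le2MR_k$, and

$$R_{k+1}\le\eta_kR_k+2\gamma M^2R_k^2\le C_1\eta_kR_k=\max\{C_1R_k^2,\delta\}.$$

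So the iterates stay near $u^*$, and there are $O(\log Y)$ steps, where $Y=\log(1/\delta)$.

If $k$ is the last step, then $\delta/C_1\le\eta_kR_k\le C_1^k\eta_0\cdots\eta_kR_0$. Hence the numbers $y_i=\log(1/\eta_i)$ sum to at most $Y+O(\log Y)$.

Here $\lambda(n)=\beta\log n+O(1)$. By Corollary 3.6, a relative residual $e^{-y}$ costs at most $(1+o(1))y/(\beta\log y)$ products as $y\to\infty$. The steps with $y_i\le Y/\log^3Y$ therefore cost $O(Y/\log^2Y)$ in total. For the other steps $\log y_i\sim\log Y$, and summation gives the result. □

For a general convex set the estimates of §§ 2.2 and 2.3 are not available. We record the rate that remains.

**PROPOSITION 3.8.** *If $\sum\sigma_i^2<\infty$, then $\log(1/E_n^{conv})\ge(\frac12-o(1))\,n\log n$.*

*Proof.* Omit step 1. In step 2 take any $\hat u_j\in V_j$, if one exists, with

$$\|\hat u_j\|\le M\delta_0,\qquad\|\mathcal F(\hat u_j)\|\le ML\delta_j,\qquad\|\Pi_{V_j}\mathcal F(\hat u_j)\|\le\rho\delta_j/(2L).$$

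Then $p_j=\hat u_j-\mathcal F(\hat u_j)$ lies in $\mathcal N$. For $j\ge1$ this follows from (3.2), and $\|p_0\|=\delta_0$.

Let $y_j=(u^*-\Pi_{V_j}u^*)/d_j$. If $\|Ky_j\|\le\rho/(2ML)$, then $\Pi_{V_j}u^*$ is an admissible choice of $\hat u_j$. Let $q_j$ be a unit vector in $V_j^+$ orthogonal to $V_j$, or $0$ if there is none. Whenever $\hat u_j$ exists,

$$\|\mathcal F(p_j)\|\le\|K\mathcal F(\hat u_j)\|\le\rho\delta_j/2+ML\delta_j\|Kq_j\|.$$

So a round can fail only if $\|Ky_j\|$ or $\|Kq_j\|$ exceeds $\rho/(2ML)$.

The nonzero $q_j$ are orthonormal. For $k\ge j$ we have $\langle y_j,y_k\rangle=d_k/d_j\le4^{j-k}$, so the Gram matrix of the $y_j$ has norm at most $5/3$. Hence

$$\sum_j\big(\|Ky_j\|^2+\|Kq_j\|^2\big)\le3\sum_i\sigma_i^2,$$

and there are $O(\rho^{-2})$ failures. The choice $\rho^2=(\log n)/n$ gives $n-o(n)$ successes and proves the assertion. □

## 4. Lower Bounds and Examples

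We use a resisting oracle, as in [14]. Its task is to keep the algorithm ignorant even after the range of $K$ has been found. We arrange this by placing the break points of $\mathcal P$ in nested clusters.

Let $m\ge1$ and $0<h\le1/15$. Let $W$ be the tree of words of length less than $m$ in the letters $1,\dots,5$. For $\omega\in W$, of length $|\omega|$, define

$$t_\emptyset=1,\qquad t_{\omega l}=t_\omega+(3l-2)h^{|\omega|+1},\qquad\psi_\omega(t)=h^{|\omega|}\psi\big((t-t_\omega)/h^{|\omega|}\big),$$

where

$$\psi(t)=(t+1)_+-t_+-(t-1)_++(t-2)_+.$$

The graph of $\psi_\omega$ is a trapezoid with plateau $[t_\omega,t_\omega+h^{|\omega|}]$. The supports belonging to the five children of $\omega$ lie in this plateau and have disjoint interiors. Consequently every $t_\omega$ lies in $[1,2]$, every $\psi_\omega$ is supported in $[0,3]$, and

$$\psi_{\omega'}(t_\omega)=\begin{cases}h^{|\omega'|}&\text{if }\omega'\text{ is }\omega\text{ or an ancestor of }\omega,\\0&\text{otherwise.}\end{cases}\tag{4.1}$$

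A *block of strength $\nu$* consists of a closed convex set $U_0\subset\mathbb R^N$, a vector $b_0$, a unit vector $a$, and orthonormal *test vectors* $\{e_\omega\}_{\omega\in W}$, such that

$$\mathcal P_{U_0}(b_0)=0,\qquad\langle\mathcal P_{U_0}(b_0+ta),e_\omega\rangle=\nu\,\psi_\omega(t)\quad(0\le t\le2).$$

**LEMMA 4.1.** *There is a block of strength $\frac12(5^m-1)^{-1/2}$ in which $U_0$ is the nonnegative orthant. There is also a block of strength $1/4$.*

*Proof.* For the first block use the $N=5^m-1$ coordinates $(\omega,l)$ with $\omega\in W$ and $1\le l\le4$. Let every entry of $a$ be $N^{-1/2}$, and let

$$(b_0)_{\omega,l}=-N^{-1/2}\big(t_\omega+(l-2)h^{|\omega|}\big)\le0.$$

Let $e_\omega$ equal $\frac12(1,-1,-1,1)$ in the four coordinates of $\omega$ and zero elsewhere. The required identity is then the definition of $\psi_\omega$.

For the second block take orthonormal vectors $a$, $f$, and $e_\omega$, and let $\zeta(t)=\sum\psi_\omega(t)e_\omega$. The sloping parts of the trapezoids do not overlap, so $\zeta$ has Lipschitz constant one and $\|\zeta(t)\|\le t$. For $t\in[0,2]$ put

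$$\mu(t)=\big(9+t^2-\tfrac14\|\zeta(t)\|^2\big)^{1/2},\qquad\xi=\tfrac12\zeta+\mu f,\qquad y(t)=\tfrac12(ta+\xi(t)).$$

Since $|\mu'|\le5/6$ almost everywhere, $\xi$ has Lipschitz constant at most one. Also $\xi\perp a$ and $\|\xi(t)\|^2=9+t^2$. Hence

$$8\langle ta-y(t),\,y(t')-y(t)\rangle=\|\xi(t')-\xi(t)\|^2-(t'-t)^2\le0.$$

So $y(t)$ is the projection of $ta$ onto the convex hull of $y([0,2])$. Let $U_0$ be this hull translated by $-y(0)$, and let $b_0=-y(0)$. □

**LEMMA 4.2.** *Let $n,r\ge1$, $m=\lfloor n/r\rfloor+1$, and $0<s\le1/2$. Let $\nu$ be either strength in Lemma 4.1, and put $h=\nu s/(28\sqrt m)$. Then there are $b$ and a closed convex $U$, with $\|\mathcal P(b)\|=1$, such that every deterministic algorithm using $n$ products has error at least $h^{n+2}$ for some $K$ with $\operatorname{rank}K\le r$ and $\|K\|\le s$. For the first strength one can take $U=\{u\ge0\}$.*

*Proof.* Take $r$ groups, each consisting of $2n$ copies of the block. In group $i$ multiply $U_0$ and $b_0$ by $h^{(i-1)m+1}$. Form the orthogonal product of all the copies and one further coordinate, with unit vector $f_0$, in which the constraint set is $[0,\infty)$ and $b$ has entry $1$. Then $\mathcal P(b)=f_0$.

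We identify the coordinate vectors with normalized characteristic functions of disjoint subsets of $\Omega$. For the first kind of block, the projection then agrees on these step functions with the projection onto $\{u\ge0\}$.

Let $q_1,\dots,q_n$ be the vectors submitted by the algorithm, and put $q_{n+1}=0$. Step $k$ is assigned to group $\lceil k/m\rceil\le r$. After seeing $q_k$ we choose a node, with test vector $f_k$, then an operator $K_k$, and we answer $K_kq_k$.

*Choice of the nodes.* Project $q_1,\dots,q_k$ onto the span of all test vectors of the current group. Let $Y_k$ be spanned by these projections and by the earlier $f_j$ of this group. The *weight* of a node is the sum of $\|\Pi_{Y_k}e\|^2$ over the test vectors $e$ of the node and its descendants.

At the first step of a group, $\dim Y_k\le n$. So one of the $2n$ roots has weight at most $1/2$, and we choose it. At a later step $Y_k\supset Y_{k-1}$, and the dimension has grown by at most two. The previous node now has weight at most $5/2$, and we choose one of its five children with weight at most $1/2$.

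Let $\phi_k$ be the normalization of $f_k-\Pi_{Y_k}f_k$, and let $\phi_0=f_0$. Then

$$\phi_k\perp q_1,\dots,q_k,f_0,\dots,f_{k-1},\qquad\langle\phi_k,f_k\rangle\ge1/\sqrt2.\tag{4.2}$$

The $\phi_k$ are orthonormal, because different groups are orthogonal and $\phi_j\in Y_k$ if $j<k$ are in the same group.

*The intended solutions.* Let $a_k$ be the vector $a$ of the copy that contains the $k$th node. It depends only on the group. Put $w_0=0$ and $w_k=w_{k-1}+\alpha_ka_k$, where $\alpha_k=h^k$ if the node is a root and $\alpha_k=(3l-2)h^k$ if it is an $l$th child. Let $u_k=\mathcal P(b+w_k)$. By (4.1), the projection of $u_k$ onto the span of $f_0$ and all test vectors is

$$f_0+\nu\sum_{j=1}^kh^jf_j.\tag{4.3}$$

*The operators.* We construct $K_0=0$ and

$$K_k=K_{k-1}+\beta_k\langle\phi_{k-1},\cdot\rangle a_k,\qquad|\beta_k|\le s/\sqrt m,$$

so that $K_ku_k=w_k$. Any operator of this form has rank at most $r$ and norm at most $s$. Indeed the $\phi_j$ are orthonormal, the vectors $a_j$ of different groups are orthogonal, and a group has at most $m$ steps.

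Suppose that $K_{k-1}u_{k-1}=w_{k-1}$. By (4.3),

$$w_k-K_{k-1}u_k=\alpha_ka_k-\nu h^k\sum_{j<k}\beta_j\langle\phi_{j-1},f_k\rangle a_j.$$

A term of the sum is nonzero only if steps $j-1$ and $k$ belong to the same group, and then $a_j=a_k$. So the right side is a multiple of $a_k$. Its norm is at most $14h^k$, since the sum is $K_{k-1}f_k$.

By (4.2) and (4.3), $\langle\phi_0,u_1\rangle=1$, and for $k\ge2$

$$\langle\phi_{k-1},u_k\rangle\ge\nu h^{k-1}(1/\sqrt2-h)\ge\nu h^{k-1}/2.$$

Hence $K_ku_k=w_k$ for some $\beta_k$ with $|\beta_k|\le28h/\nu=s/\sqrt m$. Since $\|K_k\|\le1/2$, $u_k$ is the unique solution of the problem with operator $K_k$.

*Conclusion.* By (4.2), later updates do not change earlier answers. So the algorithm receives the same answers for $K_n$ and $K_{n+1}$, and it returns the same point. By (4.3), $\|u_{n+1}-u_n\|\ge\nu h^{n+1}\ge2h^{n+2}$. The error is therefore at least $h^{n+2}$ for one of the two operators. □

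We can now answer the question of § 1.

**THEOREM 4.3.** *Let $M\ge2$ and let $\sigma_i$ be nonincreasing with $\sigma_1>0$ and $\sigma_i\to0$. Consider deterministic algorithms that use $n$ products with $K$, on the affine problems that satisfy Assumptions 2.1 and 2.2. For every $\eta\in(0,1)$ there is $c\in(0,1)$ such that, for all large $n$,*

$$(1-\eta)\,n\lambda(cn)\le\log(1/E_n)\le(n+2)\big(\lambda(n)+\log(305L)\big).\tag{4.4}$$

*In particular $\log(1/E_n)\asymp n\lambda(n)$. If $\sum\sigma_i^2<\infty$, then $\log(1/E_n^{conv})\sim\frac12n\log n$.*

*Proof.* The first inequality is Corollary 3.6, applied with $\eta/3$ in place of $\eta$.

For the second, let $r$ attain the minimum in $\lambda(n)$, and put $s=\min(\sigma_r,1/2)\ge\sigma_r/(2L)$. The operators of Lemma 4.2 satisfy Assumption 2.1, and they satisfy Assumption 2.2 because $\|K\|\le1/2$. Use the first block. Since $\sqrt m\,5^{m/2}\le e^m$ and $m\le n/r+1$,

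$$h\ge\frac{s\,e^{-m}}{56}\ge\frac{\sigma_re^{-n/r}}{112\,eL}\ge\frac{e^{-\lambda(n)}}{305L}.$$

This proves (4.4). The order of $\log(1/E_n)$ follows because $\lambda(cn)\ge c\lambda(n)-\log L$ and $\lambda(n)\to\infty$.

For convex sets use the second block with $r=1$ and $s=\min(\sigma_1,1/2)$. Then $h=s/(112\sqrt{n+1})$, so $\log(1/E_n^{conv})\le\frac12n\log n+O(n)$. Proposition 3.8 is the matching bound. □

We close by verifying Table 1.1. The last column is contained in Theorem 4.3. The middle column follows from (4.4), since in the three rows we have, respectively,

$$\lambda(n)=\beta\log n+O(1),\qquad\lambda(n)\asymp n^{\alpha/(1+\alpha)},\qquad\lambda(n)\asymp n.$$

The first column is classical and follows from

$$\tfrac12\prod_{i=1}^{n+1}\min(\sigma_i,\tfrac12)\le E_n^{free}\le M^{n+1}\prod_{i=1}^n\sigma_i.$$

The upper bound is (1.3). For the lower bound let $b=f_0$ be a unit vector, and choose unit vectors $f_k$ orthogonal to $q_1,\dots,q_k,f_0,\dots,f_{k-1}$. Answer the $k$th request with the weighted shift

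$$K_k=\sum_{j\le k}\min(\sigma_j,\tfrac12)\langle f_{j-1},\cdot\rangle f_j,$$

and compare the solutions for $K_n$ and $K_{n+1}$ as in Lemma 4.2.

## REFERENCES

[1] D. P. BERTSEKAS, *Projected Newton methods for optimization problems with simple constraints*, SIAM J. Control Optim., 20 (1982), pp. 221–246.

[2] J. BLECHTA, *Stability of linear GMRES convergence with respect to compact perturbations*, SIAM J. Matrix Anal. Appl., 42 (2021), pp. 436–447.

[3] C. CHEN, E. N. W. EPPERLY, M. W. MAHONEY, R. A. MEYER, AND J. URSCHEL, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

[4] K. DEIMLING, *Nonlinear Functional Analysis*, Springer-Verlag, Berlin, 1985.

[5] M. DEREZIŃSKI, E. N. EPPERLY, AND R. A. MEYER, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[6] Y. GORDON, H. KÖNIG, AND C. SCHÜTT, *Geometric and probabilistic estimates for entropy and approximation numbers of operators*, J. Approx. Theory, 49 (1987), pp. 219–239.

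[7] D. HALIKIAS, M. E. HOCHSTENBACH, AND A. TOWNSEND, *Transpose-free linear algebra*, arXiv:2606.01335, 2026.

[8] M. HINTERMÜLLER, K. ITO, AND K. KUNISCH, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2003), pp. 865–888.

[9] C. T. KELLEY AND E. W. SACHS, *Multilevel algorithms for constrained compact fixed point problems*, SIAM J. Sci. Comput., 15 (1994), pp. 645–667.

[10] N. LITTLESTONE, *Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm*, Machine Learning, 2 (1988), pp. 285–318.

[11] F. MANNEL AND A. RUND, *A hybrid semismooth quasi-Newton method for nonsmooth optimal control with PDEs*, Optim. Eng., 22 (2021), pp. 2087–2125.

[12] N. MEGIDDO, *Linear programming in linear time when the dimension is fixed*, J. ACM, 31 (1984), pp. 114–127.

[13] I. MORET, *A note on the superlinear convergence of GMRES*, SIAM J. Numer. Anal., 34 (1997), pp. 513–516.

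[14] A. S. NEMIROVSKY, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[15] A. RODOMANOV AND Y. NESTEROV, *Rates of superlinear convergence for classical quasi-Newton methods*, Math. Program., 194 (2022), pp. 159–190.

[16] M. ULBRICH, *Semismooth Newton methods for operator equations in function spaces*, SIAM J. Optim., 13 (2003), pp. 805–841.
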